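# Slow light cones imply local diagonalization of quantum spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational fast-forwarding simulates dynamics with a circuit $We^{-iDt}W^\dagger$, where $D$ is diagonal, and its guarantees presuppose that a good $W$ exists. We characterize when a local one exists for nearest-neighbor qubit chains, with errors measured in the normalized Hilbert–Schmidt norm. If the light cone grows logarithmically in time, with any prefactor, then three layers of gates on $O(\log(1/\eta))$ adjacent qubits diagonalize the chain to local error $\eta$, without ancillas. The converse holds, and so does the same equivalence for polylogarithmic and for subpolynomial growth. Slow propagation therefore forces a complete set of commuting, local, long-lived integrals of motion. The main tool is a rounding theorem for almost commuting chains that loses only the logarithm of the local dimension, at the price of blocking logarithmically many sites. The circuits depend on $\eta$, and we prove their existence, not their trainability.

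---

***Introduction.*** Diagonalization lets one circuit simulate a system at many different times. If $H\approx WDW^\dagger$, then changing $t$ in $We^{-iDt}W^\dagger$ changes only rotation angles. Variational fast-forwarding [2, 3] learns such a circuit. Gibbs et al. [1] showed that product-state training data suffice, in an amount polynomial in the number of gates, qubits and time steps.

Their analysis leaves two questions. Which systems have a compact diagonalizing circuit? Could a different time-dependent ansatz succeed where the diagonal one fails? The second is a version of the question of whether fast-forwarding reaches beyond diagonalization [2, 4].

A similar question arises in many-body localization, which is described either by slow propagation or by a local change of basis that makes $H$ classical [5]. The second description implies the first [6–8]. In the other direction, Nachtergaele and Reschke [7] assume a light cone that stays bounded for all time, and obtain conserved densities that need not commute. Exactly bounded light cones were analyzed algebraically in Ref. [9]. Ref. [10] rounds a single approximately local evolution to a strictly local one, but does not diagonalize it.

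The natural route from slow propagation to diagonalization meets an obstacle. A light cone of radius $\ell$ at time $S$ gives local terms whose commutators have size about $1/S$, on cells of dimension $d=2^{\Theta(\ell)}$. Exactly commuting terms can be diagonalized by the lemma of Bravyi and Vyalyi [11]. Its robust versions treat qubits [12] or lose at least powers of $d$ [13], and such a loss is already too large for a logarithmic light cone with a large prefactor. Moreover, Ioana [14] proved that almost commuting families cannot be rounded to commuting $*$-algebras uniformly in $d$.

Here we avoid this obstacle by rounding a long window instead of a single cell. We show that slow light cones and local diagonalization are equivalent in one dimension, at finite accuracy and in the average-case metric of Ref. [1]. No assumption on disorder, level spacings or the size of the localization length is needed.

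***General Framework.*** Let $H=\sum_x h_x$ act on an open chain of $n$ qubits, where $h_x$ is Hermitian, acts on qubits $x,x+1$, and has operator norm $\|h_x\|\le1$. Write $O(t)=e^{iHt}Oe^{-iHt}$. Let $\tau$ be the normalized trace and $\|O\|_p=\tau(|O|^p)^{1/p}$. Logarithms are base 2, and implied constants are absolute unless stated otherwise.

For $S\ge2$, the *light-cone radius* $\ell(S)$ is the least integer $\ell\ge1$ such that
$$
\|h_x(t)-E_{[x-\ell,x+\ell]}\,h_x(t)\|_2\le S^{-2}\qquad\text{for all }x\text{ and }0\le t\le S. \tag{1}
$$
Here $E_X$ is the normalized partial trace over the qubits outside $X$. For example, a Lieb–Robinson bound proportional to $(1+t)^\beta e^{-r/\xi}$ at distance $r$ gives $\ell(S)=O(\log S)$, with a prefactor that grows with $\beta$ and $\xi$.

***Local diagonal ansatz.*** We call $H$ *$(R,\eta)$-diagonalizable* if
$$
H=WDW^\dagger+\sum_k\Delta_k, \tag{2}
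$$
where:

- $W$ consists of three layers of unitaries, those in each layer acting on disjoint intervals of at most $R$ qubits;
- $D$ is a sum of real diagonal terms, each on an interval of at most $R$ qubits;
- the $\Delta_k$ are Hermitian and traceless, act on disjoint intervals of at most $R$ qubits, and satisfy $\|\Delta_k\|_2\le\eta$.

Deleting every $R$th bond gives $\eta=1$ for any chain. The difficulty is to make the error small at the cuts themselves.

The $\Delta_k$ are mutually orthogonal, so $\|H-WDW^\dagger\|_2\le\sqrt n\,\eta$. The Haar-averaged fidelity $\overline F(t)$ of $V_t=We^{-iDt}W^\dagger$ with $e^{-iHt}$ then obeys
$$
1-\overline F(t)\le\|e^{-iHt}-V_t\|_2^2\le n\eta^2t^2. \tag{3}
$$
The operators $z_x=WZ_xW^\dagger$ commute exactly, generate a maximal abelian algebra, and act on $O(R)$ qubits each. Each meets $O(R)$ of the $\Delta_k$, so $\|z_x(t)-z_x\|_2=O(R\eta|t|)$.

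***Diagonalization Error Bounds.*** The bounds in our main result do not depend on $n$.

**Theorem 1** (Light cones and diagonalization). *Let $H$ be a nearest-neighbor chain as above.*

*(a) For every $S\ge2$, $H$ is $(R,\eta)$-diagonalizable with*
$$R=O(\ell(S)\log S),\qquad \eta=O(\ell(S)\,S^{-1/73}).$$

*(b) Suppose that $\ell(S)\le a\log S$ for all $S\ge S_0$, where $a\ge1$ and $S_0\ge2$. For every $0<\eta\le\min\{1/S_0,1/(2a)\}$, $H$ is $(R,\eta)$-diagonalizable with*
$$R=O(a^2\log(1/\eta)).$$

*(c) Conversely, if $H$ is $(R,\eta)$-diagonalizable and $30R\eta S^3\le1$, then $\ell(S)\le7R$.*

Part (b) gives commuting integrals of motion whose lifetime is exponential in their length, for every prefactor $a$. Part (a) also reaches light cones that grow as a small power of time. It follows from a statement about almost commuting operators.

**Theorem 2** (Rounding almost commuting chains). *Divide a chain into cells of $b$ qubits, the last possibly shorter. Let $g_j$ be Hermitian contractions on cells $j,j+1$, and let $S\ge2$. If*
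$$\|[g_j,g_{j+1}]\|_2\le\frac1{bS}\quad\text{for all }j,$$
*then $\sum_jg_j$ is $(O(b\log S),O(S^{-1/73}))$-diagonalizable. The same conclusion holds if $1/(bS)$ is replaced by a suitable $\delta_0(S)>0$ that does not depend on $b$.*

The cell dimension $d=2^b$ enters only through $\log d$, and in the second form it does not enter. This is consistent with Ref. [14] because we regroup the terms within windows of $O(\log S)$ cells.

The proof has three steps.

1. Tracing the evolution of a long window over its interior leaves an operator of low Schmidt rank between the two ends.
2. Almost conserved measurements at the ends make these few Schmidt components nearly scalar. This covers the window by overlapping pieces on which left and right are decoupled.
3. Each piece occurs with large multiplicity, so a Gaussian random matrix can turn the cover into an orthogonal decomposition.

The last two steps adapt ideas from the proofs by Connes, Haagerup and Popa that injective factors are hyperfinite [15]. The second also uses the entropy argument of information-theoretic de Finetti theorems [16].

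***Applications.*** Let $R(\eta)$ be the least $R$ for which $H$ is $(R,\eta)$-diagonalizable.

**Corollary 1.** *For a family of nearest-neighbor chains, with all bounds uniform over the family,*
$$
\begin{aligned}
\ell(S)=O(\log S)&\iff R(\eta)=O(\log(1/\eta)),\\
\ell(S)=(\log S)^{O(1)}&\iff R(\eta)=(\log(1/\eta))^{O(1)},\\
\ell(S)=S^{o(1)}&\iff R(\eta)=\eta^{-o(1)}.
\end{aligned}
$$

We can also compare the diagonal ansatz with arbitrary alternatives. Say that a channel has *range* $\ell$ if its adjoint enlarges supports by at most $\ell$ sites on each side. This includes depth-$\ell$ nearest-neighbor circuits with local ancillas or random gates.

**Corollary 2.** *Let $H$ be a nearest-neighbor chain and $S\ge2$. Suppose that for each $0\le t\le S$ some channel of range $\ell\ge1$ simulates $e^{-iHt}$ with average infidelity at most $S^{-4}/12$. Then a single ancilla-free diagonal ansatz with $R=O(\ell\log S)$ satisfies*
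$$1-\overline F(t)=O(n\ell^2t^2S^{-2/73})\quad\text{for all }t.$$

Finally, we obtain the polynomial gate count sought in Ref. [1] for every exponentially dynamically localized chain. The following hypothesis is implied by that property as defined in Ref. [7].

**Corollary 3.** *Suppose that random nearest-neighbor chains satisfy*
$$
\mathbb E\,\sup_{t\ge0}\,(1+t)^{-\beta}\|h_x(t)-E_{[x-r,x+r]}h_x(t)\|_2\le c_0e^{-r/\xi}
$$
*for all $x$ and $r\ge1$, with constants $c_0,\xi>0$ and $\beta\ge0$. With probability at least $1-1/n$, the following holds for all $T\ge1$ and $0<\varepsilon<1$. There is a diagonal ansatz on $n$ qubits with $R=O(\log(nT/\varepsilon))$ and $(nT/\varepsilon)^{O(1)}$ nearest-neighbor gates such that $\overline F(t)\ge1-\varepsilon$ for $|t|\le T$. The implied constants depend on $c_0,\beta,\xi$.*

By Theorem 1 of Ref. [1], polynomially many product training states then suffice for generalization.

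***Discussion.*** In one dimension and for subpolynomial light cones, the locality of the best diagonalizing circuit is determined by the light cone. The losses are a logarithmic factor and a polynomial change of time scale and accuracy. In this sense no other ansatz is more local than the diagonal one.

The circuit $W$ depends on the target accuracy, so we do not obtain exact integrals of motion or statements about individual eigenstates. Errors are averaged over inputs. The gate count in Corollary 3 is polynomial in $T$, but we do not show that it is sublinear, or that an optimizer finds the circuit. The exponents have not been optimized. Extensions to the operator norm and to higher dimensions are left open.

---

# Supplementary Material

## A. Matrix inequalities and Gaussian matrices

We recall the results used below. Operators are extended by the identity without comment, which preserves $\|\cdot\|_p$. The symbol $\mathrm{Tr}$ is the unnormalized trace, and $\mathrm{tr}_I$ is the normalized partial trace over $I$. The maps $E_X$ are orthogonal projections for $\|\cdot\|_2$ and contractions for $\|\cdot\|$.

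For Hermitian $g,Y$ and a Lipschitz function $\phi$,
$$
\|[g,\phi(Y)]\|_2\le\mathrm{Lip}(\phi)\,\|[g,Y]\|_2, \tag{A1}
$$
$$
\|e^{it(g+Y)}-e^{itg}e^{itY}\|_2\le\tfrac12t^2\|[g,Y]\|_2. \tag{A2}
$$
The Araki–Yamagami inequality [17] states that $\||X|-|X'|\|_2\le\sqrt2\|X-X'\|_2$. Taking $X'=e^{i\theta g}Xe^{-i\theta g}$ and $\theta\to0$ gives
$$
\|[g,|X|]\|_2\le\sqrt2\,\|[g,X]\|_2. \tag{A3}
$$

For a centered Gaussian matrix $X$, put $v(X)^2=\sup\{\mathbb E|\mathrm{Tr}\,Y^\dagger X|^2:\mathrm{Tr}\,Y^\dagger Y=1\}$.

**Theorem A.1** (Special case of [18], Theorem 2.8). *Let $\mathsf X$ be a centered Hermitian Gaussian matrix with $\mathbb E\mathsf X^2=1$. For $\mu>0$,*
$$
\big|\mathbb E\,\tau\big((i\mu-\mathsf X)^{-1}\big)-s(i\mu)\big|=O\big(v(\mathsf X)^2\mu^{-5}\big),
$$
*where $s$ is the Stieltjes transform of the standard semicircle law.*

Ref. [18] compares $\mathsf X$ with its free model, which is a standard semicircular element when $\mathbb E\mathsf X^2=1$. Since $|s(i\mu)|\le1$, taking imaginary parts yields
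$$
\mathbb E\,\tau\big(\mathbf 1[|\mathsf X|\le\mu]\big)=O\big(\mu+v(\mathsf X)^2\mu^{-4}\big). \tag{A4}
$$

## B. Proofs of the results in the main text

Sections B.1 and B.2 prepare the cutting of one window, which is carried out in Section B.3. Section B.4 proves Theorem 2, Section B.5 proves Theorem 1, and Section B.6 derives the corollaries.

### B.1. Almost conserved measurements

For a nonzero projection $p$, write $c_p(Y)=\tau(pY)/\tau(p)$. This scalar minimizes $\|pYp-cp\|_2$.

**Lemma B.1.** *Let $g$ be a Hermitian contraction on $O\otimes A$, with $\dim A=d\ge2$. Let $Y_1,\dots,Y_k$ be Hermitian contractions on $A$ with $\|[g,Y_i]\|_2\le\delta$, and let $0<\theta\le1$. There are at most $d^2+2$ nonzero projections $p$ on $A$, with weights $\nu_p>0$, such that*
$$
\sum_p\nu_pp=1,\qquad \sum_{i,p}\nu_p\|pY_ip-c_p(Y_i)p\|_2^2\le\theta^2,
$$
$$
\sum_p\nu_p\|[g,p]\|_2^2=O(\delta k^2\theta^{-4}\log d).
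$$
*The last bound can be replaced by a function of $\delta,k,\theta$ alone that tends to zero with $\delta$.*

*Proof.* Let $M=(1+\sigma Y_i/2)^{1/2}$, with $i$ and $\sigma=\pm1$ uniformly random. Then $\mathbb EM^2=1$, and $\|[g,M]\|_2\le\delta$ by (A1). Set $K_j=M_j\cdots M_1$ for independent copies of $M$. We have $\mathbb EK_jK_j^\dagger=\mathbb EK_j^\dagger K_j=1$. Multiplication on either side by an independent $M$ preserves the expected squared 2-norm. The Leibniz rule therefore gives
$$
\mathbb E\|[g,K_j]\|_2^2\le j^2\delta^2. \tag{B1}
$$

The positive operators $\rho_j=K_j^\dagger K_j$ satisfy $\rho_{j+1}=\rho_j+\frac\sigma2K_j^\dagger Y_iK_j$. Let $\mathcal S(\rho)$ be $\tau(\rho)$ times the entropy of $\rho/\mathrm{Tr}\rho$, in nats. Given $K_j$ and $i$, the expected decrease of $\mathcal S$ is $\tau(\rho_j)$ times the Holevo information of the ensemble of two outcomes. By Pinsker's inequality it is at least
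$$
\frac{\|K_j^\dagger(Y_i-c_i)K_j\|_1^2}{8\,\tau(\rho_j)},\qquad c_i=\frac{\tau(K_j^\dagger Y_iK_j)}{\tau(\rho_j)}.
$$
Fix an integer $J\ge1$. Since $0\le\mathbb E\mathcal S(\rho_j)\le\ln d$, the expected decrease is at most $(\ln d)/J$ for some $j<J$. For $K=K_j$, Cauchy–Schwarz gives
$$
\sum_i\mathbb E\|K^\dagger(Y_i-c_i)K\|_1\le k\sqrt{8\ln d/J}. \tag{B2}
$$

Put $\Omega=|K^\dagger|$ and $p_u=\mathbf 1[\Omega^2>u]$, so that $\mathbb E\int_0^\infty p_u\,du=1$. Work in an eigenbasis of $\Omega$. For $Y=Y_i-c_i$, the inequality $\min(\omega^2,\omega'^2)\le\omega\omega'$ gives
$$
\int\|p_uYp_u\|_2^2\,du\le\tau(Y\Omega Y\Omega)\le2\|K^\dagger YK\|_1.
$$
The identity $|\omega^2-\omega'^2|=|\omega-\omega'|(\omega+\omega')$, Cauchy–Schwarz and (A3) give
$$
\int\|[g,p_u]\|_2^2\,du\le\|[g,\Omega]\|_2\,\|g\Omega+\Omega g\|_2\le3\|[g,K]\|_2\|K\|_2.
$$
By (B1) and (B2), this finite weighted family of projections has compression error at most $6k\sqrt{\ln d/J}$ and commutator error at most $3J\delta$. Choose $J=\lceil36k^2\theta^{-4}\ln d\rceil$. Carathéodory's theorem for cones reduces the family to $d^2+2$ members while preserving $\sum\nu_pp$ and both errors.

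For the last assertion we use orthogonal projections with unit weights, refined once for each $Y_i$. Let $\mathcal E$ be the current pinching, initially the identity map. Put $g'=\mathcal Eg$, $Y'=\mathcal EY_i$ and $\epsilon=\|g-g'\|_2$. Then $[g',Y']=\mathcal E[g',Y_i]$ has 2-norm at most $\delta+2\epsilon$.

Refine by the spectral projections of $Y'$ for a randomly shifted grid of spacing $\theta/\sqrt k$. Eigenvalues $y,y'$ are separated with probability at most $\sqrt k|y-y'|/\theta$. By Cauchy–Schwarz, for some shift $\epsilon$ increases by at most $(\sqrt k(\delta+2\epsilon)/\theta)^{1/2}$. Every compression of $Y_i$ is now within $\theta/\sqrt k$ of a scalar in operator norm, and stays so under later refinements. After $k$ steps, $\sum_p\|[g,p]\|_2^2=2\epsilon^2$ tends to zero with $\delta$, uniformly in $d$. ∎

### B.2. From a Gaussian intertwiner to a unitary

**Lemma B.2.** *Let $H_1,H_2$ be Hermitian on $O\otimes\mathbb C^q$, with operator norms $O(1)$. Let $X=\sum_k\gamma_kX_k$ be a $q\times q$ matrix with independent standard complex Gaussian coefficients $\gamma_k$. Suppose that $0<\beta\le1$, $q\ge\beta^{-3}$, and*

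1. $\mathbb EXX^\dagger\le1$,
2. $\|\mathbb EX^\dagger X-1\|_1\le\beta$,
3. $\mathbb E\|H_1X-XH_2\|_2^2\le\beta$,
4. $v(X)\le\beta$.

*Then $\|H_1-wH_2w^\dagger\|_2=O(\beta^{1/6})$ for some unitary $w$ on $\mathbb C^q$.*

*Proof.* We first make both covariances equal to the identity. Put $\Sigma=\mathbb EX^\dagger X$ and $X'=\sqrt{1-\beta}\,X\max(\Sigma,1)^{-1/2}$. The operators
$$P=1-\mathbb EX'X'^\dagger,\qquad Q=1-\mathbb EX'^\dagger X'$$
are positive and have a common normalized trace $\kappa\in[\beta,2\beta]$. Let $\Gamma$ be independent of $X$, with independent complex Gaussian entries of variance $1/q$, and set
$$
\hat X=X'+\kappa^{-1/2}P^{1/2}\Gamma Q^{1/2}.
$$
Then $\mathbb E\hat X\hat X^\dagger=\mathbb E\hat X^\dagger\hat X=1$ and $v(\hat X)^2\le\beta^2+1/(\kappa q)\le2\beta^2$. Since $\tau((\sqrt\Sigma-1)_+^2)\le\beta$, we also have $\mathbb E\|\hat X-X\|_2^2=O(\beta)$. Thus condition 3 holds for $\hat X$ up to a constant.

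Apply (A4) with $\mu=\beta^{1/3}$ to
$$\mathsf X=\begin{pmatrix}0&\hat X\\ \hat X^\dagger&0\end{pmatrix}.$$
The expected fraction of singular values of $\hat X$ below $\mu$ is $O(\mu)$. Write $\hat X=w|\hat X|$ with $w$ unitary, and put $y=w\min(|\hat X|/\mu,1)$. Then $\mathbb E\|w-y\|_2^2=O(\mu)$.

The Hermitian dilation of $y$ is an odd $(1/\mu)$-Lipschitz function of $\mathsf X$. Applying (A1) with $g=H_1\oplus H_2$ gives $\mathbb E\|H_1y-yH_2\|_2^2=O(\beta/\mu^2)$. Hence
$$\mathbb E\|H_1w-wH_2\|_2^2=O(\mu+\beta/\mu^2)=O(\beta^{1/3}),$$
and some realization satisfies this bound. ∎

### B.3. Cutting one window

Call a Hermitian operator on $O_L\otimes\mathcal H\otimes O_R$ *split at $\mathcal H$* if there is an orthogonal decomposition $\mathcal H=\bigoplus_iA_i\otimes B_i$ in which it equals $\bigoplus_i(g_{L,i}+g_{R,i})$. Here $g_{L,i}$ is Hermitian on $O_L\otimes A_i$, and $g_{R,i}$ is Hermitian on $B_i\otimes O_R$.

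**Theorem B.1** (Cutting). *Let $\mathcal H=A\otimes I\otimes B$, with $\dim A=\dim B=d\ge2$ and $\dim I=d_I$. Let $g_L$, $G$, $g_R$ be Hermitian contractions on $O_L\otimes A$, $\mathcal H$, $B\otimes O_R$, respectively. Let $m\ge2$ and $r\ge1$ be integers, and suppose that:*

*(i) $\|[G,g_L]\|_2$ and $\|[G,g_R]\|_2$ are at most $\delta\le(m^{12}r^2\log d)^{-1}$;*

*(ii) for each integer $0\le t<m$, the operator $\mathcal Z(t)=\mathrm{tr}_I\,e^{iGt}$ is within $m^{-2}$ in 2-norm of an operator of Schmidt rank at most $r$ across $A|B$;*

*(iii) $d_I\ge(md)^4$.*

*Then $g_L+G+g_R$ is within $O(m^{-1/6})$ in 2-norm of an operator split at $\mathcal H$. In (i), the bound on $\delta$ may be replaced by a suitable positive function of $m$ and $r$ alone.*

*Proof.* We may assume that $m$ exceeds any fixed constant. Since $\mathcal Z(-t)=\mathcal Z(t)^\dagger$, (ii) holds for $|t|<m$.

*Step 1: making the ends scalar.* Take a Schmidt decomposition $\mathcal Z(t)=\sum_is_i\,a_i\otimes b_i$, with decreasing $s_i$ and factors orthonormal in 2-norm. We have
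$$s_ia_i=\mathrm{tr}_B[\mathcal Z(t)(1\otimes b_i^\dagger)].$$
Therefore $\|s_ia_i\|\le\|b_i\|_1\le1$ and $\|[g_L,s_ia_i]\|_2\le\|[g_L,\mathcal Z(t)]\|_2\le m\delta$.

Apply Lemma B.1, with $\theta=m^{-2}$, to the real and imaginary parts of the $s_ia_i$ for $i\le r$ and $|t|<m$. There are at most $4mr$ such operators. Do the same on $B$ with the $s_ib_i$. Taking tensor products, we obtain at most $(d^2+2)^2$ projections $\Pi=p\otimes p'$, with product weights $\nu_\Pi$. With $g=g_L+g_R$, they satisfy
$$
\sum_\Pi\nu_\Pi\Pi=1,\qquad \sum_\Pi\nu_\Pi\|[g,\Pi]\|_2^2=O(\delta m^{11}r^2\log d)=O(1/m). \tag{B3}
$$
By the last assertion of Lemma B.1, the bound $O(1/m)$ also holds whenever $\delta$ is small enough in terms of $m,r$. Elsewhere we use only $\delta\le m^{-2}$.

The map $\mathcal P_A(Y)=(pYp)_p$ is a contraction into the $\nu_p$-weighted 2-norm, because $\sum\nu_pp=1$. Write $\mathcal P_A=\mathcal C_A+\mathcal Q_A$, where $\mathcal C_A(Y)=(c_p(Y)p)_p$. Both parts are contractions. On $A\otimes B$, the nonscalar part of the compression is
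$$\mathcal P_A\otimes\mathcal P_B-\mathcal C_A\otimes\mathcal C_B=\mathcal Q_A\otimes\mathcal P_B+\mathcal C_A\otimes\mathcal Q_B.$$
Each summand sends $\mathcal Z(t)$ to a vector of norm at most $2m^{-2}$. Lemma B.1 bounds the first $r$ Schmidt terms, and (ii) bounds the rest. Thus
$$
\Big(\sum_\Pi\nu_\Pi\|\Pi Y\Pi-c_\Pi(Y)\Pi\|_2^2\Big)^{1/2}\le4m^{-2} \tag{B4}
$$
for $Y=\mathcal Z(t)$ with $|t|<m$.

*Step 2: energy filters.* Let $e$ range over the $m$ multiples of $2\pi/m$ in $[-\pi,\pi)$, and put
$$F_e=\frac1m\sum_{t=0}^{m-1}\exp\big(it(G-e)\big).$$
Parseval's identity and summation of the geometric series give
$$
\sum_eF_e^\dagger F_e=\sum_eF_eF_e^\dagger=1,\qquad \|(G-e)F_e\|\le\frac5m,\qquad \sum_e\|[g,F_e]\|_2^2\le4m^2\delta^2. \tag{B5}
$$
The operator $\rho_e=\mathrm{tr}_I\,F_e^\dagger F_e$ is an average of the $\mathcal Z(t)$ multiplied by phases, so it satisfies (B4). Put $c_{\Pi e}=c_\Pi(\rho_e)$. These numbers are nonnegative, and $\sum_ec_{\Pi e}=1$.

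*Step 3: a split model.* Let $n_{\Pi e}=\lfloor\nu_\Pi c_{\Pi e}d_I\rfloor$ if $c_{\Pi e}\ge m^{-2}$, and let $n_{\Pi e}=0$ otherwise. Form the direct sum of $n_{\Pi e}$ copies of $\operatorname{ran}\Pi$, over all $\Pi$ and $e$. Its dimension is at most $q=d^2d_I$. The fraction by which it falls short is at most
$$
m\cdot m^{-2}+\frac{m(d^2+2)^2}{d_I}\le\frac2m.
$$
Add one-dimensional summands to reach dimension $q$, and call the resulting space $\mathcal H'$.

On a copy labelled $(\Pi,e)$, define
$$H_2=pg_Lp\otimes p'+p\otimes p'g_Rp'+e\,\Pi.$$
Set $H_2=0$ on the added summands. Then $H_2$ is split at $\mathcal H'$, and $\|H_2\|\le2+\pi$.

*Step 4: the intertwiner.* For each copy, draw an independent complex Gaussian vector $\gamma\in I$ with $\mathbb E\gamma\gamma^\dagger=1$. Define $X:\mathcal H'\to\mathcal H$ on that copy by
$$
X\psi=(c_{\Pi e}d_I)^{-1/2}F_e(\psi\otimes\gamma),\qquad\psi\in\operatorname{ran}\Pi,
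$$
and let $X$ vanish on the added summands. We check the four conditions of Lemma B.2 for $H_1=g+G$, using $n_{\Pi e}\le\nu_\Pi c_{\Pi e}d_I$.

First, $\mathbb EXX^\dagger\le\sum_{\Pi,e}\nu_\Pi F_e\Pi F_e^\dagger=1$.

Second, $\mathbb EX^\dagger X$ is block diagonal and equals $\Pi\rho_e\Pi/c_{\Pi e}$ on each copy. Use $\|\Pi Y\Pi\|_1\le\|\Pi\|_2\|\Pi Y\Pi\|_2$, Cauchy–Schwarz and (B4) to obtain
$$
\|\mathbb EX^\dagger X-1\|_1\le\frac2m+\sum_{e,\Pi}\nu_\Pi\|\Pi\rho_e\Pi-c_{\Pi e}\Pi\|_1\le\frac6m.
$$

Third, on each copy $H_1X-XH_2$ is given by the formula for $X$ with $F_e$ replaced by
$$
T_{\Pi e}=(G-e)F_e\Pi+[g,F_e]\Pi+F_e(1-\Pi)g\Pi.
$$
Hence $\mathbb E\|H_1X-XH_2\|_2^2\le\sum_{\Pi,e}\nu_\Pi\|T_{\Pi e}\|_2^2$. Sum over $\Pi$ first in the first two terms, and over $e$ first in the last. By (B3) and (B5), the result is at most
$$
3\Big(\frac{25}m+4m^2\delta^2+\sum_\Pi\nu_\Pi\|[g,\Pi]\|_2^2\Big)=O(1/m).
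$$

Fourth, as $\iota$ runs through an orthonormal basis of $I$, the maps $\psi\mapsto\psi\otimes\iota$ on $\operatorname{ran}\Pi$ are orthogonal. Their squared unnormalized Hilbert–Schmidt norms are at most $d^2$. Bessel's inequality, $\|F_e\|\le1$ and independence of the copies give
$$v(X)^2\le\frac{m^2d^2}{d_I}\le m^{-2}.$$

Since $q\ge m^3$, Lemma B.2 applies with $\beta=O(1/m)$. The resulting operator $wH_2w^\dagger$ is split at $\mathcal H$. ∎

### B.4. Almost commuting chains

Consider a sum of terms on neighboring cells of $b$ qubits. Partition the cells into consecutive groups of $N+2$, leaving fewer than $N+2$ at the end. The middle $N$ cells of a group form its *window*. The next lemma is the construction of Ref. [11].

**Lemma B.3.** *Suppose that, in every group, the sum of the terms contained in the group is within $\eta$ in 2-norm of an operator on the group that is split at the window. Then the Hamiltonian is $(O(Nb),\eta)$-diagonalizable.*

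*Proof.* Make these replacements. The errors have disjoint supports, and their scalar parts can be moved into $D$.

Let $\bigoplus_iA_{k,i}\otimes B_{k,i}$ be the decomposition of window $k$. The new Hamiltonian is $\sum_k\Theta_k$, where $\Theta_k$ preserves the labels $i,i'$ of windows $k,k+1$. In each sector it acts only on $B_{k,i}$, the intervening cells, and $A_{k+1,i'}$. The two end segments are treated in the same way, with one window absent.

Fix bases of all the factors. Choose a unitary $u_k$ of the same form as $\Theta_k$ that diagonalizes it sector by sector. It commutes with $u_{k'}$ and $\Theta_{k'}$ for $k'\ne k$. Let $w_k$ map the computational basis of window $k$ to the chosen product basis. Then $W=\prod_ku_k\prod_kw_k$ conjugates each $\Theta_k$ to a diagonal term on $O(Nb)$ qubits. The three layers are the $w_k$, the even $u_k$ and the odd $u_k$. If there is no complete group, a single gate diagonalizes the chain. ∎

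**Lemma B.4.** *On cells $1,\dots,N$, let $U$ be the product of a layer of unitaries on the odd bonds and a layer on the even bonds. Its normalized partial trace over cells $2,\dots,N-1$ is within $2^{(2-N)/4}$ in 2-norm of a product operator.*

*Proof.* Expand the unitary on bond $j$ in Pauli strings as $\sum_{\mu\nu}T^{(j)}_{\mu\nu}\sigma_\mu\otimes\sigma_\nu$. The matrix $T^{(j)}$ has Frobenius norm 1. Since $\tau(\sigma_\mu\sigma_\nu)=\delta_{\mu\nu}$, the partial trace has coefficient matrix $T=T^{(1)}\cdots T^{(N-1)}$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $T$. Each factor satisfies $\|\wedge^2T^{(j)}\|_F^2\le1/2$. The exterior square is multiplicative and the Frobenius norm is submultiplicative, so
$$
\Big(\sum_{i\ge2}\lambda_i\Big)^2\le2\sum_{i<j}\lambda_i\lambda_j=2\|\wedge^2T\|_F^2\le2^{2-N}.
$$
The distance to rank one is $(\sum_{i\ge2}\lambda_i)^{1/2}$. ∎

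*Proof of Theorem 2.* For $S<2^{12}$, take the even bonds as the errors and diagonalize the odd ones. Otherwise put $m=\lfloor S^{1/12}\rfloor$ and $N=\lceil8\log m\rceil+6$.

Number the cells of a group $0,\dots,N+1$. Apply Theorem B.1 with $A$ the first cell of the window, $B$ the last, $r=1$, and
$$g_L=\frac{g_0}N,\qquad G=\frac1N\sum_{j=1}^{N-1}g_j,\qquad g_R=\frac{g_N}N.$$
Condition (i) holds because $\log d=b$, and (iii) holds because $d_I=d^{N-2}$.

For $t<m$, (A2) places $e^{iGt}$ within $m^{-2}/2$ of a product of two layers. Lemma B.4 adds an error of at most $m^{-2}/2$, which proves (ii). Undoing the rescaling, each group is within $O(Nm^{-1/6})=O(S^{-1/73})$ of a split operator. Lemma B.3 completes the proof.

The assertion about $\delta_0(S)$ follows in the same way from the last sentence of Theorem B.1, taking also $\delta_0(S)\le1/S$. ∎

### B.5. Chains with a slow light cone

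Following Refs. [6, 7], we average energy densities over time. We arrange the truncation so that the terms still sum exactly to $H$.

**Lemma B.5.** *Let $\ell\ge\ell(S)$ be an integer, and divide the chain into cells of $b=2\ell+2$ qubits. There is an absolute constant $C_0$ such that $H=C_0b\sum_jg_j$, with $g_j$ Hermitian on cells $j,j+1$ and*
$$
\|g_j\|\le\frac1{10},\qquad\|[g_j,g_{j+1}]\|_2\le\frac1{bS}.
$$
*If cells $i<j$ are not end cells of the chain, then $C_0b(g_i+\dots+g_{j-1})$ is the sum of the $h_x$ between their centers, plus an operator on cell $i$ and an operator on cell $j$.*

*Proof.* A full cell $j$ has the form $[x_j-\ell,x_j+\ell+1]$. Let $E_j$ be the corresponding map $E_X$. For each cell but the last, put
$$H_j=\sum_{x\le x_j}h_x,\qquad Q_j(t)=H_j(t)-H_j=\int_0^ti[h_{x_j+1}(s),h_{x_j}(s)]\,ds.$$
By (1), for $0\le t\le S$ the operator $Q_j(t)$ is within $4/S$ in 2-norm of a traceless operator on cell $j$.

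For a cell $j$ that is not an end cell, define $\tilde Q_j=E_j(Q_j-Q_{j-1})$. Then $\|\tilde Q_j-Q_j\|_2\le8/S$. Also $\|\tilde Q_j\|\le2b$, because $H_j-H_{j-1}$ has $b$ terms. Set
$$
L_j=H_j+\frac1S\int_0^S\tilde Q_j(t)\,dt,\qquad\overline H_j=\frac1S\int_0^SH_j(t)\,dt.
$$
We have $\|L_j-\overline H_j\|_2\le8/S$ and $\|[H,\overline H_j]\|_2=\|Q_j(S)\|_2/S=O(b/S)$.

The commutator $[H,L_j]$ is supported on the set $V$ consisting of cell $j$ and its two neighboring qubits. Hence
$$[H,L_j]=E_V[H,\overline H_j]+E_V[H,L_j-\overline H_j].$$
By cyclicity of the partial trace, only the $O(b)$ terms of $H$ that meet $V$ contribute to the last expression. It follows that $\|[H,L_j]\|_2=O(b/S)$.

Put $L_j=0$ for the first cell and $L_j=H$ for the last, and let $g_j'=L_{j+1}-L_j$. These operators sum to $H$, act on cells $j,j+1$, and have norm $O(b)$. Furthermore,
$$[g_j',g_{j+1}']=[L_{j+1},H-L_{j+1}]$$
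has 2-norm $O(b/S)$. Take $g_j=g_j'/(C_0b)$ with $C_0$ large. The last assertion follows by telescoping. If the chain is a single cell, take one term. ∎

*Proof of Theorem 1(a).* Apply Theorem 2 to the terms of Lemma B.5 with $\ell=\ell(S)$, and multiply by $C_0b$. ∎

*Proof of Theorem 1(b).* We use the light cone at two different times. A short time controls the Schmidt rank, and a much longer time controls the commutators. For an integer $m\ge S_0$, set
$$
\ell_0=\ell(m^2),\qquad r=4^{\ell_0}\le m^{4a},\qquad S=m^{20a},\qquad\ell=\lceil a\log S\rceil.
$$
Apply Lemma B.5, put $\lambda=C_0b$, and use windows of $N=10$ cells. In a group with cells $0,\dots,11$, take $g_L=g_0$, $G=g_1+\dots+g_9$ and $g_R=g_{10}$. Condition (i) of Theorem B.1 holds because $S\ge m^{12}r^2$. Condition (iii) holds because $d=2^b\ge m$ and $d_I=d^8$.

For (ii), we cut the evolution as in Ref. [19]. Let $h=h_x$ be the bond between cells 5 and 6. By Lemma B.5, $\lambda G-h$ has no term across this bond, and $H-\lambda G$ commutes with $h$. Also $\|[G,H/\lambda-G]\|_2\le2/(bS)$. For $0\le t\le m$, (A2) gives
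$$
\|e^{iGt}he^{-iGt}-h(t/\lambda)\|_2\le\frac{2m^2}{bS}\le m^{-4}.
$$
Thus $e^{iGt}he^{-iGt}$ is within $2m^{-4}$ of $\tilde h_t=E_{[x-\ell_0,x+\ell_0]}h(t/\lambda)$.

The unitary $u_t=e^{iGt}e^{-i(G-h/\lambda)t}$ satisfies $\dot u_t=(i/\lambda)e^{iGt}he^{-iGt}u_t$. Define $\tilde u_t$ by the same equation with $\tilde h_t$ in place of $e^{iGt}he^{-iGt}$, and $\tilde u_0=1$. Duhamel's formula gives $\|u_t-\tilde u_t\|_2\le2m^{-3}\le m^{-2}$.

The unitary $\tilde u_t$ acts on at most $\ell_0$ qubits to the right of the bond. Hence $\tilde u_te^{i(G-h/\lambda)t}$ has Schmidt rank at most $r$ across it. Tracing out the interior cannot increase this rank, which proves (ii).

Theorem B.1 and Lemma B.3 now give range $O(a^2\log m)$ and error $O(a^2m^{-1/6}\log m)$. Choose $m=\lceil C\eta^{-19}\rceil$ with $C$ a large absolute constant. Then $m\ge S_0$, and since $a\le1/\eta$, the error is at most $\eta$. ∎

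*Proof of Theorem 1(c).* The terms of $D$ commute. Evolution under $WDW^\dagger$ therefore keeps $h_x$ inside $[x-7R,x+7R]$ at all times. At most $15R$ of the $\Delta_k$ meet this interval. By Duhamel's formula, $h_x(t)$ is within $30R\eta t$ of an operator supported there. For $t\le S$ this is at most $S^{-2}$. ∎

### B.6. The corollaries

*Proof of Corollary 1.* The forward implications follow from Theorem 1(b) in the logarithmic case and from Theorem 1(a) in the other two. For the reverse implications, use Theorem 1(c) with $\eta=S^{-4}$. In each case $30R(\eta)\le S$ for large $S$. ∎

*Proof of Corollary 2.* Fix $t$ and put $U=e^{-iHt}$. The entanglement fidelity $F_{\rm e}$ of the channel with $U$ satisfies
$$1-F_{\rm e}=(1+2^{-n})(1-\overline F)\le S^{-4}/8.$$
For a Stinespring isometry $V$ of the channel, there is a unit vector $\chi$ with $\|V-U\otimes\chi\|_2^2=2-2\sqrt{F_{\rm e}}\le S^{-4}/4$. Here the norm is normalized by the input dimension. Thus $h_x(t)$ is within $S^{-2}$ of $V^\dagger(h_x\otimes1)V$, which is supported on $[x-\ell,x+\ell+1]$. So $\ell(S)\le\ell+1$, and Theorem 1(a) and (3) apply. ∎

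*Proof of Corollary 3.* Let $C_{x,r}$ be the supremum in the hypothesis. The sum $\sum_{x,r}e^{r/(2\xi)}C_{x,r}$ has expectation $O(n)$. By Markov's inequality, with probability at least $1-1/n$ we have $C_{x,r}=O(n^2e^{-r/(2\xi)})$ for all $x,r$.

On this event $\ell(S)\le a\log S$ for all $S\ge n$, with $a\ge1$ depending only on $c_0,\beta,\xi$. Apply Theorem 1(b) with $\eta=\varepsilon/(2anT)$. Equation (3) gives the fidelity bound.

Every unitary on $R$ adjacent qubits is a product of $2^{O(R)}$ nearest-neighbor gates. The operator $D$ is a linear combination of at most $n2^R$ strings of $Z$ operators, each within an interval of length $R$. Hence $V_t$ has $n2^{O(R)}=(nT/\varepsilon)^{O(1)}$ gates, and $t$ enters only through the rotation angles of $e^{-iDt}$. ∎
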